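# A PERFORMANCE GUARANTEE FOR FINITE-BUFFER CONTROL OF MARKOVIAN MAKE-TO-STOCK LINES OF ANY LENGTH

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper compares the buffer capacity (hedging point, or kanban) policies of Panayiotou and Cassandras (2004) with the optimal non-anticipative control of a Make-To-Stock fluid line. The machines are independent with exponential up and repair times, demand is constant, and holding costs do not decrease downstream. We prove that suitable capacities have long-run average cost at most $C\kappa\sqrt\Lambda/\sigma$ times the optimum. Here $C$ is a large absolute constant, $\Lambda$ is the ratio of the longest to the shortest mean repair time, $\sigma$ is the smallest relative margin between the speed of a working machine and the demand, and $\kappa$ is the larger of 1 and the ratio of finished goods holding cost to backlog cost. The bound involves neither the number of machines nor their utilizations. Taken separately, the orders $\sqrt\Lambda$ and $1/\sigma$ are best possible. Capacities with this guarantee are limits of solutions of convex problems, which Infinitesimal Perturbation Analysis solves globally.

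## 1. INTRODUCTION

This paper concerns the Make-To-Stock (MTS) line of Panayiotou et al. (2002) and Panayiotou and Cassandras (2004), in which each machine produces until its output buffer is full. Those authors tune the buffer capacities through Infinitesimal Perturbation Analysis (IPA) and stochastic approximation. Two questions underlie their approach. How much is lost by using fixed capacities instead of an optimal feedback control? And can a gradient method find capacities whose loss is provably bounded?

We answer both questions for the Stochastic Fluid Model with independent Markovian failures, constant demand, and holding costs that do not decrease downstream. With the parameters defined in (3), Theorem 1 gives
$$\inf_\theta J(\theta)\le C\,\kappa\,\frac{\sqrt\Lambda}{\sigma}\,J^*.$$
The optimum $J^*$ is over all controls, which may observe the entire line and have unlimited storage. The bound remains true if our policy pays for every buffer as though it were always full.

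If each machine is down at least a fraction $f_0$ of the time, then $\sigma\ge f_0$ at every feasible demand rate. The guarantee is then uniform over line lengths and through heavy traffic, with any number of bottlenecks.

Theorem 2 extends the bound to Poisson orders of exponential size, provided the last machine is at least half utilized. Theorem 3 shows, with two machines, that neither $\sqrt\Lambda$ nor $1/\sigma$ can be replaced by a smaller order. Theorem 4 gives the IPA procedure for constant demand.

In earlier work, Kimemia and Gershwin (1983) introduced hedging points and Bielecki and Kumar (1988) solved the single machine problem. For lines there are structural and numerical results (Van Ryzin et al. (1993), Veatch and Wein (1994), Presman et al. (1995)), approximate decompositions (Mbihi and Malhamé (1999)), and asymptotically optimal controls for rapidly fluctuating machines (Sethi and Zhang (1994)). Huh et al. (2016) prove that echelon base-stock policies in capacitated systems are asymptotically optimal for large backlog costs. Constant factor guarantees are known for uncapacitated serial systems (Levi et al. (2017), Hu (2026)). We know of no earlier guarantee for fixed buffer capacities, relative to optimal control, that is independent of the length of the line.

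Several tools are borrowed. The path formula of Section 3.1.1 is a standard max-plus representation (Baccelli et al. (1992)). Path counting was applied to long homogeneous lines with blocking by Martin (2002). The threshold argument of Lemma 3 resembles the median rule of Samuel-Cahn (1984). Concavity of output in buffer space goes back to Meester and Shanthikumar (1990), and IPA for capacitated inventory systems to Glasserman and Tayur (1995). The main new step is a path estimate for machines that fluctuate on arbitrarily many scales (Section 3.2).

Our value of $C$ is far too large for numerical use; the content of the theorem is its uniformity. We do not claim that the factor $\kappa$ is necessary, or that the product $\sqrt\Lambda/\sigma$ is jointly sharp.

## 2. MODEL

Fluid passes through machines $MN,\dots,M1$ in this order, and $MN$ is never starved. Machine $Mj$ works at rate $u_j(t)\in[0,\mu_j(t)]$ and feeds a buffer with content $x_j(t)$. With $D(t)$ the cumulative demand,
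$$dx_1=u_1\,dt-dD,\qquad dx_j=(u_j-u_{j-1})\,dt,\quad x_j\ge0\quad(j\ge2).\tag{1}$$
Negative values of $x_1$ represent backlog. We write $X_j=x_1+\dots+x_j$ and $x^\pm=\max\{0,\pm x\}$.

A control may depend on the past of the machines and the demand, and on independent randomization. Its cost is
$$J=\liminf_{T\to\infty}\frac1T\,\mathbb E\int_0^T\Big(h_1x_1^++\sum_{j\ge2}h_jx_j+b\,x_1^-\Big)dt.\tag{2}$$
Let $J^*$ be the infimum of (2) over controls and initial buffer contents.

For $\theta\in[0,\infty)^N$, the *policy $\theta$* starts from $x=\theta$ and runs each machine as fast as possible subject to $x_j\le\theta_j$. That is, its cumulative productions are the largest compatible with these constraints. Its cost is $J(\theta)$. For $N=2$ this is the policy of Panayiotou and Cassandras (2004), with $(\theta_1,\theta_2)=(\theta_F,\theta_W)$ and $(h_1,h_2,b)=(c_F,c_W,c_D)$.

**Assumptions:**

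**A1:** $\mu_j(t)=\hat\mu_j\alpha_j(t)$, where the $\alpha_j$ are independent stationary Markov chains on $\{0,1\}$ with failure rates $p_j\ge0$ and repair rates $r_j>0$.

**A2:** $D(t)=dt$, with $0<d<\bar\mu_j:=\hat\mu_jr_j/(p_j+r_j)$ for every $j$.

**A3:** $h_1\ge\dots\ge h_N>0$ and $b>0$.

Let $m_j=1/r_j$ be the mean repair time, and define
$$\sigma=\min_j\Big(1-\frac d{\hat\mu_j}\Big),\qquad\Lambda=\frac{\max_jm_j}{\min_jm_j},\qquad\kappa=\max\Big\{1,\frac{h_1}b\Big\}.\tag{3}$$
By a change of units we take $d=1$ and $1\le m_j\le\Lambda$. We also set $h_{N+1}=0$ and
$$f_j=\frac{p_j}{p_j+r_j},\quad\delta_j=\bar\mu_j-1,\quad\Delta_j=h_j-h_{j+1},\quad\zeta_j=\Big(\ln\frac b{h_j}\Big)^+,\quad a=\frac{\sqrt\Lambda}\sigma .$$

## 3. COMPARISON WITH OPTIMAL CONTROL

In this section we bound $J^*$ from below and $J(\theta)$ from above by multiples of one quantity, which is built from $N$ single machine systems.

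### 3.1 Preliminary Results

**3.1.1. Sample Path Decomposition.** Place machine $j$ at the point $\Theta_j=\theta_1+\dots+\theta_j$ of the real line, and an extra node 0 at $\Theta_0=0$.

A *tour* over $(s,t]$ is a piecewise constant function $\varpi:(s,t]\to\{1,\dots,N\}$. Its maximal intervals of constancy are *sojourns*. Its *moves* are the transitions between sojourns, together with an initial move from node 0 and a final move to node 0. Its *length* is the sum of $|\Theta_i-\Theta_j|$ over its moves $i\to j$. Its *gain* is
$$D(t)-D(s)-\int_s^t\mu_{\varpi(\tau)}(\tau)\,d\tau,$$
and its *value* is the gain minus half the length. The empty tour has value zero.

**Lemma 1.** For any nondecreasing right-continuous $D$, the policy $\theta$ is well defined and non-anticipative. Its backlog $x_1^-(t)$ is the supremum of the values of tours over $(s,t]$, $0\le s\le t$.

*Proof.* Put $V_j=\Theta_j/2-X_j$. The constraints become:

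- $V_j\ge-\Theta_j/2$, with equality at time 0;
- $|V_i-V_j|\le|\Theta_i-\Theta_j|/2$;
- $dD-\mu_j\,dt\le dV_j\le dD$.

Let $V_j^\circ(t)$ be the supremum of the values of tours ending at $t$, with the final move directed to node $j$ instead of node 0. Chaining the constraints along a tour gives $V_j\ge V_j^\circ$ for every feasible trajectory.

Conversely, $V^\circ$ is feasible. The empty tour gives the first constraint and the triangle inequality gives the second. Extending and truncating tours give the two sides of the third. Hence $V^\circ$ describes the policy $\theta$. Finally, $x_1^-=(V_1^\circ-\theta_1/2)^+$. ∎

Extend the inputs to negative times, and let $B$ be the supremum of the values of all tours ending at time 0. By stationarity, $\mathbb E\,x_1^-(t)$ increases to $\mathbb EB$. When this is finite, the formula for $V^\circ$ with unrestricted starting times defines a stationary version of the line, whose mean cost rate is $J(\theta)$. In all cases,
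$$J(\theta)\le\hat J(\theta):=\sum_jh_j\theta_j+b\,\mathbb EB.\tag{4}$$

**3.1.2. Isolated Machines.** Let $Q_j(t)=\sup_{s\le t}\int_s^t(1-\mu_j(\tau))\,d\tau$ be the shortfall of machine $j$ operating alone. By Bielecki and Kumar (1988), $\mathbb P(Q_j>y)=\pi_je^{-y/w_j}$ for $y\ge0$, where
$$\pi_j=\frac{f_j\hat\mu_j}{\hat\mu_j-1},\qquad\frac1{w_j}=r_j-\frac{p_j}{\hat\mu_j-1}=\frac{(p_j+r_j)\delta_j}{\hat\mu_j-1}.$$
Its mean is $q_j=\pi_jw_j$. These formulas give
$$f_j\le\pi_j\le1,\qquad w_j\ge m_j\ge1,\qquad\delta_jw_j=m_j\bar\mu_j(1-1/\hat\mu_j)\ge\sigma.\tag{5}$$
For $0\le S_1\le\dots\le S_N$ define
$$\Psi(S)=\sum_j\Delta_jS_j+b\sum_jq_je^{-S_j/w_j},\qquad\Gamma=\sum_jh_jq_j+\min_S\Psi(S).$$

**Lemma 2.** For such $S$ and any $y_1,\dots,y_N\ge0$,
$$\sum_i\Delta_i\zeta_i\max_{j\le i}y_j\le\sum_i\Delta_iS_i+b\sum_{j:\,y_j>0}y_je^{-S_j/y_j}.$$

*Proof.* If $j\le i$ and $y_j>0$, then $\zeta_iy_j\le S_i+y_j(\zeta_i-S_j/y_j)^+$. Moreover, for $z\ge0$,
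$$\sum_i\Delta_i(\zeta_i-z)^+\le\int_0^\infty\big(\ln(b/h)-z\big)^+dh=be^{-z}.$$
Apply the first inequality to a maximizing $j$ for each $i$, and sum. ∎

**3.1.3. Bounds for Arbitrary Controls.** Generate $\alpha_j$ from independent Poisson processes of failure marks and repair marks, with rates $p_j$ and $r_j$. The most recent mark determines the state.

Let $\alpha_j^s$ be the chain restarted in state 1 at time $s$. It depends only on marks after $s$ and satisfies $\alpha_j^s\ge\alpha_j$. The two chains agree from the first time after $s$ at which $\alpha_j=1$. Define
$$A_i(s,t)=D(t)-D(s)-\min_{s=\tau_i\le\dots\le\tau_0=t}\ \sum_{j\le i}\int_{\tau_j}^{\tau_{j-1}}\hat\mu_j\alpha_j^s(\tau)\,d\tau.$$
By (1), every control satisfies
$$X_1(t)\le X_i(s)-A_i(s,t).\tag{6}$$

**Lemma 3.** Let the demand be constant, or compound Poisson and independent of the machines. For any control with finite cost $J$ there are $0\le S_1\le\dots\le S_N$ and $\beta\ge0$ such that
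$$\sum_i\Delta_iS_i+b\beta\le2J,\qquad\mathbb E\sup_{i,\ s<0\text{ rational}}\big(A_i(s,0)-S_i\big)^+\le\beta .$$

*Proof.* The holding cost rate equals $\sum_i\Delta_i(X_i+x_1^-)$, which is at least $\sum_i\Delta_iX_i^+$. Choose horizons attaining the limit in (2) along which the time averages of $\mathbb EX_i^+$ and $\mathbb Ex_1^-$ converge. Call the limits $S_i/2$ and $\beta/2$. This gives the first inequality and the ordering of the $S_i$.

Fix $\epsilon,y>0$ and a finite set of positive lags. Let $E_{\ell,i}(t)$ be the event that $(\ell,i)$ is the lexicographically first pair with $A_i(t-\ell,t)>S_i+\epsilon+y$. These events are disjoint and their probabilities do not depend on $t$.

The event $E_{\ell,i}(t)$ is determined by the marks and the demand in $(t-\ell,t]$, so it is independent of $X_i(t-\ell)$. Thus, by (6), once $t$ exceeds all the lags,
$$\mathbb P(x_1^-(t)>y)\ge\sum_{\ell,i}\mathbb P(E_{\ell,i})\,\mathbb P\big(X_i(t-\ell)\le S_i+\epsilon\big).$$
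Integrate over $y$ and average over $t$. By Markov's inequality, the time average of each last factor has lower limit at least $1/2$ along our horizons. Hence $\beta\ge\mathbb E\max_{\ell,i}(A_i(-\ell,0)-S_i-\epsilon)^+$. Let $\epsilon\downarrow0$ and let the lags exhaust the positive rationals. ∎

**Lemma 4.** Under A1–A3, $\Gamma\le4\kappa J^*$.

*Proof.* Let $\tau_0=0$, and let $\tau_j$ be the last zero of $Q_j(\cdot)$ not after $\tau_{j-1}$. Then
$$Q_j^\circ:=Q_j(\tau_{j-1})=\int_{\tau_j}^{\tau_{j-1}}(1-\mu_j(\tau))\,d\tau.$$
Since $\tau_{j-1}$ depends only on machines $1,\dots,j-1$, the variable $Q_j^\circ$ has the stationary law of $Q_j$.

Machine $j$ is up just before $\tau_j$. Therefore $\alpha_j^s=\alpha_j$ after $\tau_j$ whenever $s<\tau_i$ and $j\le i$. Letting $s\uparrow\tau_i$, we get $\sup_sA_i(s,0)\ge\sum_{j\le i}Q_j^\circ$. So, with $S$ and $\beta$ from Lemma 3,
$$\beta\ge\mathbb E\max_i\Big(\sum_{j\le i}Q_j^\circ-S_i\Big)^+ .$$
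Taking the largest $i$ with $Q_i^\circ>S_i$ shows that the maximum is at least $\sum_j(Q_j^\circ-S_j)^+$. Hence $\Psi(S)\le2J$.

The display also gives $\sum_{j\le i}q_j\le S_i+\beta$. Multiplying by $\Delta_i$ and summing yields $\sum_jh_jq_j\le2\kappa J$. ∎

### 3.2 Evaluation of the Backlog

We now construct $\theta$ with $\hat J(\theta)=O(a\Gamma)$. Machines are grouped by the scale of their fluctuations, and the gain that a tour can extract from each group is bounded separately. Each group charges the tour for elapsed time. The charge grows only logarithmically, so that one sojourn can pay for all groups at once.

**3.2.1. Choice of the Capacities.** Put
$$K=60000,\qquad\omega_j=Kaq_j,\qquad\omega_0=0,\qquad\vartheta=\sigma\sqrt\Lambda=\Lambda/a.$$
Call machine $j$ *light* if $p_jm_j\le\sigma/12$, and *heavy* otherwise. A heavy machine has $f_j\ge\sigma/13$. By (5),
$$p_jm_j^2\le2q_j\quad\text{(light)},\qquad\omega_j\ge K\sqrt\Lambda\,w_j/13\quad\text{(heavy)}.\tag{7}$$

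We partition the machines into classes $c$. Each has a size scale $v_c$, which is a power of 2, and a time scale $T_c$.

- A light class consists of the light machines with $v_c/2<m_j\le v_c$. Its time scale is $T_c=Kav_c$.
- A heavy class consists of the heavy machines with $v_c/2<\omega_j\le v_c$. Its time scale is $T_c=v_c^2/\vartheta$.

Empty classes are ignored. There are at most $2+\log_2\Lambda\le4\sqrt\Lambda$ light classes.

Let $S$ minimize $\Psi$. Set $H_0=0$ and
$$H_j=64\sqrt\Lambda\,S_j+32\,\zeta_j\max_{i\le j}\omega_i,\qquad\theta_j=H_j-H_{j-1}+12000(\omega_j+\omega_{j-1}).\tag{8}$$
The sequence $H$ is nondecreasing.

Let $\omega[i,j]$ be the sum of $\omega_k$ over the indices between $i$ and $j$ inclusive. Let $\omega_c[i,j]$ be the same sum restricted to class $c$. If $n$ is the largest index that a tour visits, then
$$\tfrac12\,\text{length}\ge H_n+6000\sum_{\text{moves }i\to j}\omega[i,j].\tag{9}$$

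For $j\in c$, put $\Phi_j=8v_cS_j/w_j$ if $j$ is light and $\Phi_j=8v_c\zeta_j$ if $j$ is heavy. For any selection of at most one machine $j\le n$ from each class,
$$\sum\Phi_j\le H_n.\tag{10}$$
Indeed, each light term is at most $16S_n$, and the heavy scales form part of a geometric series with sum at most $4\max_{i\le n}\omega_i$.

The time charge of class $c$ is $g_c(\tau)=16v_c\ln(1+\tau/T_c)$. It is increasing and subadditive. Let $g=\sum_cg_c$.

**Lemma 5.** For all $\tau\ge0$, $g(\tau)\le\sigma\tau/4$. For each heavy class $c$, $g(T_c)\le100v_c$.

*Proof.* The sum of $v_c/T_c$ is at most $4\sigma/K$ over the light classes. By (7), it is at most $26\sigma/K$ over the heavy classes. Hence $g(\tau)\le480\sigma\tau/K$.

In $g(T_c)$, the heavy classes contribute at most $16v_c\sum_{k\in\mathbb Z}2^k\ln(1+4^{-k})\le96v_c$. For the light classes use $\ln(1+y)\le\sqrt y$. The square roots of their scales sum to at most $5\sqrt\Lambda$, so they contribute at most $80\sqrt{\Lambda T_c/(Ka)}=80v_c/\sqrt K\le4v_c$. ∎

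**3.2.2. Shocks.** We attach to each machine random objects called *shocks*. A shock has an epoch, a size and a reach. Tours are cut into *pieces*. Each piece *collects* at most one shock, and its end time is then within the reach of that shock's epoch.

*Light machines.* Since $\hat\mu_j\ge1+\sigma$,
$$1-\mu_j(t)\le\big[1+\sigma/2-(1+\sigma)\alpha_j(t)\big]-\sigma/2.\tag{11}$$
Consider the stationary fluid queue whose net input is the bracket. Its busy periods are the shocks. A busy period with total down time $Z$ lasts at most $4Z/\sigma$. Its epoch is its starting time, its size is $3Z/2$, and its reach is $4Z/\sigma$.

A sojourn at a light machine is a single piece. It collects the busy period in progress at its end, if there is one. The bracket has nonpositive integral over any interval that ends with an empty queue. Consequently, its total integral over the sojourns at $j$ is at most the total size of the distinct shocks collected there.

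Each unit of down time takes at most $3/\sigma$ units of up time to clear. So $Z$ is the total weight of a branching process in which a repair of length $Z_0$ has a Poisson number of children with mean at most $3p_jZ_0/\sigma\le Z_0/(4m_j)$. Since $\mathbb Ee^{Z_0/(2m_j)}=2$, induction on the number of generations gives
$$\mathbb E\,e^{Z/(4m_j)}\le2.\tag{12}$$

*Heavy machines.* Let $j\in c$ be heavy. Put $\delta_j'=\min\{\delta_j,1\}/2$, so that $\delta_j'\ge\sigma/(2w_j)$ by (5). Write
$$1-\mu_j(t)=\big[1+\delta_j'-\mu_j(t)\big]-\delta_j'.\tag{13}$$
Divide time into blocks $(kT_c,(k+1)T_c]$. In each block, start from zero a fluid queue whose net input is the bracket, and reset it to zero whenever it reaches $v_c$. A block with $R\ge1$ resets is a shock with epoch $kT_c$, size $v_cR$ and reach $T_c$.

Sojourns at $j$ are cut into pieces at the block boundaries. A piece collects its block if that block is a shock. Over a piece containing $k$ resets, the bracket integrates to at most $(k+1)v_c$. Its total integral is therefore at most $v_c$ per piece, plus the total size of the distinct shocks collected.

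**Lemma 6.** Given the history before a block, $\mathbb P(R\ge k)\le10^{-k}$.

*Proof.* Drop the indices. By the strong Markov property, it suffices to show that an empty queue reaches $v$ within time $T$ with probability $P\le1/10$, from either machine state. Let $d'=1+\delta'$ and
$$\gamma=\frac r{d'}-\frac p{\hat\mu-d'}=\frac{(p+r)(\bar\mu-d')}{d'(\hat\mu-d')},\qquad\varphi=1-\gamma d'm=\frac{pmd'}{\hat\mu-d'}.$$
Then $1/(3w)\le\gamma\le1/w$ and $0<\varphi<1$.

Let $Q$ be the queue and $I$ its cumulative unused capacity. Applying the generator shows that
$$e^{\gamma Q}\varphi^{\alpha}-\gamma\varphi I\qquad\text{and}\qquad I-Q+\frac{\hat\mu\alpha}{p+r}-(\bar\mu-d')t$$
are martingales. Stop them at $T$ or when $Q$ reaches $v$, which can happen only while $\alpha=0$. We obtain
$$e^{\gamma v}P\le1+\gamma\varphi\Big(v+\frac{\hat\mu}{p+r}+(\bar\mu-d')T\Big).$$

Set $z=v/w$, so that $z\ge Ka\pi\ge K/13$. The three terms satisfy
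$$\gamma\varphi v\le z,\qquad\frac{\gamma\varphi\hat\mu}{p+r}=(1-\varphi)\frac{\hat\mu-\bar\mu}{\hat\mu-d'}\le1,$$
$$\gamma\varphi(\bar\mu-d')T=\gamma^2d'^2fmT\le\tfrac94z^2\,\frac{\pi\Lambda}\vartheta=\tfrac94z^2a\pi\le z^3.$$
Hence $P\le e^{-z/3}(2+z+z^3)\le1/10$. ∎

**3.2.3. Chains of Shocks.** Give a shock of class $c$ the *weight* $\xi=\text{size}+2g_c(\text{reach})$. A *chain* is a sequence of $k\ge1$ distinct shocks of class $c$, with machines $j_l$, epochs $s_l$ and weights $\xi_l$. With $s_0=0$, its score is
$$\sum_{l=1}^k\big(\xi_l-g_c(|s_l-s_{l-1}|)\big)-1024\sum_{l=2}^k\omega_c[j_{l-1},j_l]-\Phi_{j_1}.$$
Let $Y_c$ be the positive part of the supremum of the scores, and let $Y=\sum_cY_c$.

**Lemma 7.** $b\,\mathbb EY\le512Ka\Gamma$.

*Proof.* Fix a class and write $v=v_c$, $T=T_c$. We have
$$Y_c\le8v\sum_{\text{chains}}e^{\text{score}/8v},\qquad e^{-g_c(\tau)/8v}=(1+\tau/T)^{-2}.$$
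We first bound the expected sum by replacing the shocks of machine $j$, with their factors $e^{\xi/8v}$, by a deterministic measure $\nu_j$ on epochs.

For a light machine, $g_c(4Z/\sigma)\le64Z/K$, so $\xi\le2Z$. By (12), $\mathbb Ee^{\xi/8v}\le2$. Busy periods are independent and start at rate $p_j$ while the queue is empty. By adding independent points during the busy periods, we embed them in an independently marked Poisson process of rate $p_j$. For a Poisson process, an expected sum over tuples of distinct points is the integral against the product of the intensities (Mecke's formula; Last and Penrose (2017)). We may thus take $\nu_j=2p_j\,ds$.

For a heavy machine, $e^{\xi/8v}=16e^{R/8}$. By Lemma 6, the conditional mean of $16e^{R/8}\mathbf 1[R\ge1]$ given the earlier history is at most 4. By successive conditioning on distinct blocks, we may let $\nu_j$ put mass 4 at each multiple of $T$.

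Different machines are independent, so these replacements can be made simultaneously. For every $s$,
$$\int\Big(1+\frac{|s'-s|}T\Big)^{-2}\nu_j(ds')\le\frac{32\,\omega_j}v.\tag{14}$$
In the light case the integral is $4p_jT$, and $p_j\le8q_j/v^2$ by (7). In the heavy case it is at most 16, and $\omega_j>v/2$.

Comparison with $\int_0^\infty e^{-128y}dy$ on each side of $i$ gives
$$\sum_{j\in c}\frac{32\,\omega_j}v\,e^{-128\,\omega_c[i,j]/v}\le\frac12.$$
Integrate out the shocks of a chain from the last to the second. Each contributes a factor of at most $1/2$. Using (14) for the first shock and summing over $k$,
$$\mathbb EY_c\le512\sum_{j\in c}\omega_je^{-\Phi_j/8v}.$$
The exponential equals $e^{-S_j/w_j}$ for a light machine and is at most $h_j/b$ for a heavy one. Summing over the classes proves the lemma. ∎

**3.2.4. The Value of a Tour.** Let $\varepsilon_n=\frac\sigma4\min\{1,\delta_1,\dots,\delta_n\}$.

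**Lemma 8.** With the capacities (8), a tour over $(-\tau,0]$ whose largest index is $n$ has value at most $Y-\varepsilon_n\tau$.

*Proof.* Assign each collected shock to the latest piece that collects it. For each class, list the collected shocks backwards in time by these pieces. The list, if nonempty, is a chain, so its score is at most $Y_c$. We bound the terms subtracted in the score.

The distance between consecutive epochs is at most the two reaches plus the time between the ends of the two pieces. For the first shock, the same holds with time 0 and one reach. By subadditivity, the time charges total at most
$$\sum_{\text{pieces}}g_c(\text{duration})+2\sum_{\text{shocks}}g_c(\text{reach}).$$
The second sum is exactly the excess of the weights over the sizes.

If two consecutive shocks belong to different sojourns, the moves between them cover every index from $j_{l-1}$ to $j_l$, endpoints included. Different consecutive pairs use different moves. If the two shocks belong to one sojourn, the machine is heavy and $\omega_c[j_{l-1},j_l]\le v_c$. We charge this amount to the earlier piece.

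Sum over the classes and use (10). The total size of the collected shocks is at most
$$Y+H_n+\sum_{\text{pieces}}g(\text{duration})+1024\sum_{\text{moves}}\omega[i,j]+1024\sum_{\text{heavy pieces}}v_c.$$
By (11), (13) and Lemma 5, the gain of the tour is therefore at most $Y+H_n+1024\sum_{\text{moves}}\omega[i,j]$, plus one term for each sojourn. For a sojourn of duration $\tau'$ at machine $j$, this term is as follows.

- If $j$ is light, it is $g(\tau')-\sigma\tau'/2\le-\sigma\tau'/4$.
- If $j$ is heavy, there are at most $2+\tau'/T_c$ pieces, each charged at most $(1+100+1024)v_c$. By (7), $1125\,v_c/T_c\le\sigma/(4w_j)\le\delta_j'/2$. So the term is at most
$$1125\,v_c(2+\tau'/T_c)-\delta_j'\tau'\le4500\,\omega_j-\delta_j'\tau'/2.$$

Every sojourn at $j$ is followed by its own move $j\to i$, and $\omega[j,i]\ge\omega_j$. The gain is thus at most
$$Y+H_n+5524\sum_{\text{moves}}\omega[i,j]-\varepsilon_n\tau.$$
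Subtracting (9) completes the proof. ∎

### 3.3 Performance Guarantees

**Theorem 1.** There is an absolute constant $C$ such that, under A1–A3 and for every $N$, the capacities (8) satisfy
$$J(\theta)\le\hat J(\theta)\le C\kappa\frac{\sqrt\Lambda}\sigma J^*.$$

*Proof.* Lemma 8 gives $B\le Y$. By (8) and A3,
$$\sum_jh_j\theta_j\le\sum_j\Delta_jH_j+24000\,Ka\sum_jh_jq_j.$$
Apply Lemma 2 with $y_j=q_j$ and recall that $q_j\le w_j$. This gives $\sum_j\Delta_jH_j\le(64+32K)\,a\,\Psi(S)$. Together with Lemma 7,
$$\hat J(\theta)\le25000\,Ka\Gamma.\tag{15}$$
The result follows from (4) and Lemma 4. ∎

Lemma 4 and (15) also show that $\Gamma$ determines $J^*$ within a factor that depends only on $\kappa$, $\Lambda$ and $\sigma$.

The term $\varepsilon_n\tau$ of Lemma 8 has not yet been used. It can absorb fluctuations of the demand.

**Theorem 2.** Assume A1 and A3. Let the demand be compound Poisson, independent of the machines, with exponential order sizes of arbitrary mean $\eta$ and with mean rate $d<\min_j\bar\mu_j$. If $\bar\mu_1\le2d$, then some $\theta$ satisfies $J(\theta)\le\hat J(\theta)\le C\kappa\sqrt\Lambda\,J^*/\sigma$, where $C$ is an absolute constant.

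*Proof.* Take $d=1$ and let $U(\epsilon)=\sup_{\tau\ge0}\big(D(0)-D(-\tau)-(1+\epsilon)\tau\big)$. This is an M/M/1 workload, so
$$\mathbb P(U(\epsilon)>y)=\frac1{1+\epsilon}\exp\Big(-\frac{\epsilon y}{(1+\epsilon)\eta}\Big).\tag{16}$$
Put $\bar\delta_j=\min_{i\le j}\delta_i\le1$ and $\lambda_j=\eta/\bar\delta_j=\mathbb EU(\bar\delta_j)$. Group the indices according to the interval $(2^{k-1},2^k]$ that contains $\lambda_j$. Let $\mathcal J$ consist of the first index of each group.

*Lower bounds.* Take any control with finite cost $J$. The cost rate is convex and the constraints are linear. Averaging the control over the demand gives a control for constant demand with no greater cost. Hence $\Gamma\le4\kappa J$.

Averaging instead over the machines gives a control for reliable machines with speeds $\bar\mu_j$. Lemma 3, applied to that line, provides $S$ and $\beta$ with
$$\sum_i\Delta_iS_i+b\beta\le2J,\qquad\beta\ge\int_0^\infty\max_j\mathbb P\big(U(\bar\delta_j)>S_j+y\big)\,dy.$$
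In particular $\lambda_i\le S_i+\beta$, so $\sum_i\Delta_i\lambda_i\le2\kappa J$.

By (16), the $j$th probability is at least $\frac12e^{-(S_j+y)/\lambda_j}$. Using each $j\in\mathcal J$ on its own interval $(2^{k-1},2^k]$ gives $\sum_{j\in\mathcal J}\lambda_je^{-S_j/\lambda_j}\le30\beta$. Lemma 2, with $y_j=\lambda_j\mathbf 1[j\in\mathcal J]$, now gives $\sum_i\Delta_i\zeta_i\lambda_i\le120J$.

*Upper bound.* Add $H_j'=10\lambda_j\zeta_j/\sigma$ to $H_j$ in (8). The extra capacity costs at most $1200J/\sigma$. By Lemma 8,
$$B\le Y+\max_n\big(U(\varepsilon_n)-H_n'\big)^+.$$
Within the group of $j\in\mathcal J$, the largest $U(\varepsilon_n)$ has tail at most $e^{-\sigma y/(10\lambda_j)}$, and $H_n'\ge H_j'$. Hence $b$ times the mean of the maximum is at most
$$\frac{10}\sigma\sum_{j\in\mathcal J}h_j\lambda_j\le\frac{40}\sigma\sum_i\Delta_i\lambda_i\le\frac{80\kappa J}\sigma.$$
The original capacities and the term $Y$ cost at most the right side of (15). Taking the infimum over controls completes the proof. ∎

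### 3.4 Sharpness

The parameters $\sigma$ and $\Lambda$ reflect a real weakness of fixed capacities. A steady bottleneck upstream of a machine with rare, long failures needs a large buffer, and a large buffer no longer paces the bottleneck.

**Theorem 3.** There is an absolute constant $c_0>0$ for which the following hold, with $N=2$, $h_1=h_2=b=1$ and A1–A3.

(a) For every sufficiently small $\sigma$, some line with $\Lambda=1$ has $\inf_\theta J(\theta)\ge c_0J^*/\sigma$.

(b) For every sufficiently large $\Lambda$, some line with $\sigma\ge1/2$ has $\inf_\theta J(\theta)\ge c_0\sqrt\Lambda\,J^*$.

*Proof.* Here we choose the time unit so that $r_1=1$. Let $d=1$, $\delta\le10^{-3}$, $\hat\mu_1=4$ and $p_1=10\delta$.

- For (a), take $\hat\mu_2=1+\delta$, $p_2=0$ and $r_2=1$, so that $\sigma=\delta/(1+\delta)$.
- For (b), take $\hat\mu_2=2(1+\delta)$ and $p_2=r_2=\Lambda=\delta^{-2}$.

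It suffices to show in both cases that $J^*\le321\delta$ and that $J(\theta)\ge1/144$ for all $\theta$.

Run $M2$ as fast as possible subject to $X_2\le0$, and run $M1$ as fast as possible. The cost rate is $Q_2+2x_2$, and $q_2\le\delta$. The content $x_2$ is dominated by the queue of $M1$ under constant inflow 3, whose mean is at most $160\delta$ by Section 3.1.2. This bounds $J^*$.

Now suppose $J(\theta)<\infty$ and use the stationary version of the line. Write $X=X_2$, and let $\ell=\mu_2-u_2$ be the capacity that $M2$ loses to blocking. Since $\dot X=\mu_2-1-\ell$, we have $\mathbb E\ell=\delta$.

If $\theta_2\le1$, then $M2$ produces at most 1 during each repair of $M1$. By Jensen's inequality it loses at least $e^{-1}$ per repair on average. Repairs occur at rate at least $9\delta$, which contradicts $\mathbb E\ell=\delta$. Hence $\theta_2>1$.

Call a maximal interval with $M1$ down and $x_2=\theta_2$ a *spell*. If $\ell>0$ and $|X|\le1/36$, then $x_2=\theta_2$ and $x_1<0$. A working $M1$ would then outrun $M2$, so such times lie in spells.

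A spell lasts for an independent exponential time of mean 1, during which $\ell=\mu_2$ and $\dot X=-1$. Its expected loss is at least $2/3$, whatever the initial state of $M2$. Its loss while $|X|\le1/36$ is at most $3\cdot2/36$. Therefore
$$\mathbb E\big[\ell;\ |X|\le1/36\big]\le\delta/4.$$

Choose a smooth function $\psi$ with $0\le\psi\le1$ and $|\psi'|\le108$, equal to 1 on $[-1/72,1/72]$ and to 0 outside $[-1/36,1/36]$. Stationarity of an antiderivative of $\psi$ at $X$ gives
$$\mathbb E[\psi(X)(\mu_2-1)]=\mathbb E[\psi(X)\ell]\le\delta/4.$$
In case (a) this says $\mathbb E\psi(X)\le1/4$.

In case (b), $\mu_2-1=\delta+(1+\delta)\chi$ with $\chi=2\alpha_2-1$. Stationarity of $\chi\psi(X)$ gives $2\Lambda\,\mathbb E[\chi\psi(X)]=\mathbb E[\chi\psi'(X)\dot X]$. Hence $|\mathbb E[\chi\psi(X)]|\le55\delta^2$, and $\mathbb E\psi(X)\le1/4+56\delta$.

In both cases $\mathbb P(|X|>1/72)\ge1/2$, so $J(\theta)\ge\mathbb E|X|\ge1/144$. ∎

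## 4. INFINITESIMAL PERTURBATION ANALYSIS (IPA)

The capacities (8) depend on the failure and repair rates and are conservative. Since Theorem 1 bounds $\hat J$, any minimizer of $\hat J$ has the same guarantee. We therefore apply IPA to the sample function
$$\hat L_T(\theta)=\sum_jh_j\theta_j+\frac bT\int_0^Tx_1^-(t)\,dt,\qquad\hat J_T(\theta)=\mathbb E\hat L_T(\theta).$$

Let $N_T$ be the number of failures and repairs in $[0,T]$. Between two such events all rates are constant. On such an interval, a tour loses nothing by staying at the slowest machine it visits there. Its starting time can likewise be moved to an end of the interval that contains it.

The supremum in Lemma 1 is thus a maximum over finitely many tours, each with at most $N_T+2$ moves. Choose a maximizer by a fixed rule, and let $n_j(t)$ be half the number of its moves that cross between nodes $j-1$ and $j$. The IPA estimator is
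$$G_j(\theta)=h_j-\frac bT\int_0^Tn_j(t)\,dt.\tag{17}$$
It uses the speeds and the observed event times, but not $p_j$ or $r_j$.

**Theorem 4.** Assume A1–A3.

(a) $\hat J_T$ is convex, and $\mathbb EG(\theta)$ is a subgradient of it at every $\theta\ge0$.

(b) Iterate $\theta\leftarrow(\theta-\epsilon_kG(\theta))^+$ on independent runs of length $T$, with $\epsilon_k>0$, $\sum\epsilon_k=\infty$ and $\sum\epsilon_k^2<\infty$. The iterates converge w.p. 1 to a minimizer $\theta^T$ of $\hat J_T$.

(c) The $\theta^T$ are bounded. Every limit point $\theta^\infty$ as $T\to\infty$ minimizes $\hat J$, and so $J(\theta^\infty)\le C\kappa\sqrt\Lambda\,J^*/\sigma$.

*Proof.* The value of a tour is affine in $\theta$. Hence $\hat L_T$ is convex with subgradient (17). Since $0\le n_j(t)\le1+N_T/2$, the second moment of $G$ is bounded uniformly in $\theta$. Taking expectations in the subgradient inequality proves (a).

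The function $\hat J_T$ has a minimizer because $h_N>0$. For a convex function with a minimizer, the projected stochastic subgradient method with bounded second moments and these step sizes converges w.p. 1 to a minimizer (Ermoliev (1988)). This proves (b).

By Section 3.1.1, $\hat J_T$ increases to $\hat J$. Thus $\sum_jh_j\theta_j^T\le\hat J_T(\theta^T)\le\inf\hat J$, and the $\theta^T$ are bounded. Along a sequence with $\theta^T\to\theta^\infty$, for each fixed $T_0$,
$$\hat J_{T_0}(\theta^\infty)=\lim\hat J_{T_0}(\theta^T)\le\liminf\hat J_T(\theta^T)\le\inf\hat J.$$
Let $T_0\to\infty$ and apply (4) and Theorem 1. ∎
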